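# Counting the components in the topological view of Tomaszewski's problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A_n(r)$ be the set of unit vectors $a\in\mathbb R^n$ for which no sign sum $\pm a_1\pm\cdots\pm a_n$ equals $r$. Hu, Lan and Sun reduced Tomaszewski's inequality to checking one point in each connected component of $A_n(1)$. In this paper, we count these components. For every fixed $r>0$, their number is $e^{-r^2n/2+o(n)}\,2^{n(n-1)}/(n-1)!$. We also prove a large deviation principle, with an explicit rate, for the largest coordinates of the points in a component. For $r=1$, all but an exponentially small proportion of the components are rationally acyclic and give a probability $P(|\pm a_1\pm\cdots\pm a_n|\le1)$ within any fixed distance of the Gaussian value.

## 1 Introduction

Let $(\epsilon_i)$ be a Rademacher sequence, and write $a\cdot\epsilon=\sum_i a_i\epsilon_i$. In 1986, Tomaszewski (see [4]) asked whether $P(|a\cdot\epsilon|\le1)\ge\frac12$ for every $a$ in the unit sphere $\mathcal S^{n-1}$. Holzman and Kleitman [5] obtained the bound $\frac38$, Boppana and Holzman [2] obtained $\frac{13}{32}$, and Keller and Klein [10] proved the conjecture.

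Shortly before its solution, Hu, Lan and Sun [6] gave the problem a topological form. For $r>0$, put
$$A_n(r)=\{a\in\mathcal S^{n-1}:P(|a\cdot\epsilon|=r)=0\}.$$
They showed that it suffices to verify the inequality at one point of each connected component of $A_n(1)$ [6, Theorem 2.3]. The components are the finitely many cases into which the problem falls. How many are there, and what does a typical one look like? We have not found these questions in the literature.

The closest studied problem is to count the threshold functions $s\mapsto\operatorname{sgn}(a\cdot s-\theta)$ on $\{-1,1\}^n$, with no relation imposed between $a$ and $\theta$. Using a theorem of Odlyzko [13], Zuev [19] showed that there are $2^{n^2(1+o(1))}$ of them. Kahn, Komlós and Szemerédi [9] found their number up to a factor $e^{O(n)}$, and Xie [17] recently proved that it is $(2+o(1))2^{n^2}/n!$. Our problem has the additional constraint $\theta=r\|a\|$, which is not linear.

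Set $K_n=2^{n(n-1)}/(n-1)!$. The usual count of regions gives at most $(2+o(1))K_n$ components. We will show that the true number is $e^{-r^2n/2+o(n)}K_n$. In particular,
$$A_n(1)\text{ has }\ \frac{2^{n^2}}{n!}\,\big(2\sqrt e+o(1)\big)^{-n}\ \text{ components.}$$
More precisely, we find the exponential order of the number of components with prescribed largest coordinates.

The lower bounds in [9, 17, 19] use the fact that random sign vectors rarely span another sign vector. For $r=1$, we must work inside an event of probability $e^{-n/2+o(n)}$, namely that the line $\{x:Xx=\mathbf 1\}$ meets the unit ball, where $X$ is an $(n-1)\times n$ random sign matrix. Extra sign vectors appear with probability at least of order $(3/4)^n$, which is larger. So those results cannot simply be applied. We compute the probability of the rare event by a smoothed form of the Kac–Rice method (cf. [1]), and exclude degeneracies inside it by a change of measure and a theorem of Tikhomirov [16].

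Section 2 states the main results and reduces them to two theorems on random sign matrices. Section 3 proves those theorems.

## 2 The components of $A_n(r)$

Fix $r>0$ and write $A=A_n(r)$. This is the sphere with the hyperplanes $H_s=\{x:s\cdot x=r\}$, $s\in\{-1,1\}^n$, removed. The set $V(a)=\{s:a\cdot s>r\}$ is constant on each component. Let $N_n$ be the number of components, and let $N_n'\le N_n$ be the number of distinct sets $V(a)$, $a\in A$.

**Theorem 2.1.** *Fix $r>0$ and let $n\to\infty$.*

*(i) Both $N_n$ and $N_n'$ equal $e^{-r^2n/2+o(n)}K_n$.*

*(ii) For fixed $\eta>0$, the proportion of components containing a point with $\|a\|_\infty\ge\eta$ is at most $\big(\cosh(r\eta)e^{-r^2\eta^2/2}+o(1)\big)^n$.*

*(iii) If $r<\sqrt{2\log2}$, the proportion of components with nonzero rational homology in some positive degree is at most $\big(\frac12e^{r^2/2}+o(1)\big)^n$.*

To state the finer result, we use the compact space
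$$\mathcal W=\Big\{b=(b_1,b_2,\dots):b_1\ge b_2\ge\cdots\ge0,\ \sum b_i^2\le1\Big\}$$
with coordinatewise convergence, as in Johnston, Kabluchko and Prochno [8]. For $a\in\mathcal S^{n-1}$, let $a^*\in\mathcal W$ list the $|a_i|$ in decreasing order, followed by zeros. For $b\in\mathcal W$, put $\sigma(b)=\sqrt{1-\|b\|^2}$, $S_b=\sum b_i\epsilon_i$, and
$$\Psi(b;t)=\mathbb E\exp\Big(-\frac{(S_b-r)^2}{2t^2}\Big),\qquad \Psi(b)=\lim_{t\downarrow\sigma(b)}\Psi(b;t).$$
Thus $\Psi(b)=P(S_b=r)$ when $\|b\|=1$. For $\mathcal E\subseteq\mathcal W$, let $N_n(\mathcal E)$ count the components containing a point $a$ with $a^*\in\mathcal E$. Let $N_n'(\mathcal E)\le N_n(\mathcal E)$ count the sets $V(a)$ with $a\in A$ and $a^*\in\mathcal E$.

**Theorem 2.2.** *For fixed $r>0$ and $\mathcal E\subseteq\mathcal W$, with the convention $\sup\varnothing=0$,*
$$\sup_{\operatorname{int}\mathcal E}\Psi\le\liminf_{n\to\infty}\Big(\frac{N_n'(\mathcal E)}{K_n}\Big)^{1/n}\le\limsup_{n\to\infty}\Big(\frac{N_n(\mathcal E)}{K_n}\Big)^{1/n}\le\sup_{\overline{\mathcal E}}\Psi .$$

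**Remark 2.3.** (a) Take $r=1$, fix $\eta>0$, and let $G$ denote a standard normal variable. By Theorem 2.1(ii) and the Berry–Esseen theorem, $P(|a\cdot\epsilon|\le1)$ is within $\eta$ of $P(|G|\le1)=0.682\ldots$ on all but an exponentially small proportion of the components. On the other hand, Theorem 2.2, applied near $b=(t,0,0,\dots)$ with $t\uparrow1$, shows that this probability is below $\frac12+\eta$ on a proportion at least $(\sqrt e/2-o(1))^n$.

(b) For surface measure, the analogue of $\Psi(b)$ is $\sigma(b)$ [8], which vanishes when $\|b\|=1$. In contrast, $\Psi(1,0,0,\dots)=\frac12$ for $r=1$.

(c) We do not determine the factor $e^{o(n)}$, nor whether non-acyclic components exist.

### 2.1 Some lemmas

The two lemmas below adapt deletion and restriction (cf. Zaslavsky [18]) to the sphere. We write $\beta_0$ for the number of components and $\beta_+$ for the sum of the rational Betti numbers in positive degrees. A *flat* is an affine subspace.

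**Lemma 2.4.** *Let $F$ be a flat of dimension $d\ge1$, let $U\subseteq\mathcal S^{n-1}$ be open, and let $\mathcal H$ be a finite family of hyperplanes. Then*
$$\beta_0\Big((U\cap F)\setminus\bigcup\mathcal H\Big)\le\sum_{\mathcal J}\beta_0\Big(U\cap F\cap\bigcap\mathcal J\Big),$$
*where $\mathcal J\subseteq\mathcal H$ runs over the subfamilies for which $F\cap\bigcap\mathcal J$ has dimension $d-|\mathcal J|\ge1$. Moreover,*
$$\beta_+\Big((\mathcal S^{n-1}\cap F)\setminus\bigcup\mathcal H\Big)\le\sum_{j=0}^{d-2}\binom{|\mathcal H|}{j}.$$

**Proof.** We use induction on $|\mathcal H|$, the empty family being clear. Let $\Omega$ be an open subset of $F\cap\mathcal S^{n-1}$, and remove a hyperplane $H$ from it. No Betti number increases if $F\cap\mathcal S^{n-1}$ is finite, or if $H$ contains or misses $F$.

Otherwise $\Omega$ is a manifold of dimension $d-1\ge1$, and $\Omega\cap H$ is empty, a two-sided hypersurface, or a point of tangency. Consider the exact sequence
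$$H_{j+1}(\Omega,\Omega\setminus H)\to H_j(\Omega\setminus H)\to H_j(\Omega).$$
For a hypersurface, the first group is $H_j(\Omega\cap H)$. For a point, it has rank one if $j=d-2$ and vanishes otherwise. Hence $\beta_0$ increases by at most $\beta_0(\Omega\cap H)$. Also $\beta_+$ increases by at most $\beta_+(\Omega\cap H)$, except that a tangency with $d\ge3$ may add one. Both bounds follow from the induction hypothesis for $F$ and $F\cap H$. $\square$

For $I\subseteq\{-1,1\}^n$, let $F_I=\bigcap_{s\in I}H_s$. Given an open set $U\subseteq\mathcal S^{n-1}$, an integer $1\le\ell<n$ and $h\ge1$, call $I$ *$(U,\ell,h)$-good* if it consists of $n-1$ linearly independent vectors and:

- the line $F_I$ meets the open unit ball and contains a point of $U$ lying on at most $h$ of the hyperplanes $H_s$;
- the span of any $n-\ell$ members of $I$ contains no sign vectors other than those members and their negatives.

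**Lemma 2.5.** *The number of distinct sets $V(a)$, $a\in U\cap A$, is at least $h^{-\ell}$ times the number of $(U,\ell,h)$-good sets.*

**Proof.** For a flat $F$ and $J\subseteq\{-1,1\}^n$, let $c(F,J)$ count the sequences $(\operatorname{sgn}(s\cdot a-r))_{s\in J}$ without zero entries that are realized by some $a\in U\cap F$.

Suppose that $F$ meets the open ball, $\dim F\ge2$, and $F\not\subseteq H_s$. No nonempty open subset of $F\cap\mathcal S^{n-1}$ lies in $H_s$, so $c(F,J\cup\{s\})\ge c(F,J)$. If $F\cap H_s$ also meets the open ball, then $H_s$ crosses $F\cap\mathcal S^{n-1}$ transversally. Each sequence realized on $F\cap H_s$ then extends in both ways, so
$$c(F,J\cup\{s\})\ge c(F,J)+c(F\cap H_s,J).$$

Fix a linear order $\prec$ on the sign vectors, add them in increasing order, and iterate these inequalities. We find that $c(\mathbb R^n,\{-1,1\}^n)$ is at least the number of independent sets $I=\{s_1\succ\cdots\succ s_{n-1}\}$ such that $F_I$ meets the open ball and:

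1. for each $j\le n-2$, no $H_s$ with $s\prec s_j$ contains $F_{\{s_1,\dots,s_j\}}$;
2. some point of $U\cap F_I$ lies on no $H_s$ with $s\prec s_{n-1}$.

Choose the order uniformly at random. Let $I$ be good, with $a$ the point in the definition. With probability at least $h^{-\ell}$, the $\ell$ smallest vectors $s$ with $a\in H_s$ all belong to $I$. Then condition 2 holds.

A vector $s$ violating condition 1 satisfies $a\in H_s$ and lies in the span of $s_1,\dots,s_j$. If $j\ge n-\ell$, it belongs to $I$, contradicting independence. If $j<n-\ell$, goodness and independence give $s=\pm s_i$ with $i\le j$. This is impossible, because $s\prec s_j$ and $H_{-s_i}\cap H_{s_i}=\varnothing$. Now average over the order. $\square$

### 2.2 Proof of Theorem 2.2

We use Theorems 3.1 and 3.2, which are proved below independently of this subsection. For $b\in\mathcal W$, set
$$O_{k,\eta}(b)=\{a\in\mathcal S^{n-1}:|a_i^*-b_i|<\eta\text{ for }i\le k\}.$$

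**Upper bound.** Let $\psi>\sup_{\overline{\mathcal E}}\Psi$, and choose $\ell$ with $2^{-\ell}\le\psi$. By compactness, it suffices to count the components meeting one of the sets $O=O_{k,\eta}(b)$ supplied by Theorem 3.1.

Let $\mathcal G$ consist of the at most $4kn$ hyperplanes $x_j=\pm b_i\pm\eta$, $i\le k$, and let $U=O\setminus\bigcup\mathcal G$. Every component of $A$ meeting $O$ meets $U$. Also $U$ is a union of components of $\mathcal S^{n-1}\setminus\bigcup\mathcal G$. So Lemma 2.4, applied to $\mathcal G$, gives $\beta_0(U\cap F)\le2(5kn)^d$ for every flat $F$ of dimension $d\ge1$.

Let $p_d$ be the probability that $Xa=r\mathbf 1$ for some $a\in O$, where $X$ is an $(n-d)\times n$ random sign matrix. Applying Lemma 2.4 to the hyperplanes $H_s$ gives
$$\beta_0(U\cap A)\le\sum_{d=1}^n2(5kn)^d\,\frac{2^{n(n-d)}}{(n-d)!}\,p_d\le K_n\sum_{d=1}^n2(5kn)^d(n2^{-n})^{d-1}p_d .$$
For $d\le\ell$ we have $p_d\le p_\ell\le\psi^n$. The terms with $d>\ell$ contribute at most $n^{O(1)}2^{-\ell n}K_n$. The total is therefore at most $n^{O(1)}\psi^nK_n$.

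**Lower bound.** Let $b\in\operatorname{int}\mathcal E$. If $\|b\|=1$, then for $0<t<1$,
$$\Psi(tb)\ge P(S_b=r)\exp\Big(-\frac{r^2(1-t)}{2(1+t)}\Big),$$
and we may let $t\uparrow1$. If $\|b\|<1$, the values of $\Psi$ at the truncations of $b$ tend to $\Psi(b)$. So we may assume that $\|b\|<1$ and that $b$ has finite support. Theorem 3.2 and Lemma 2.5 then give
$$N_n'(\mathcal E)\ge(1+2\alpha)^{-\ell n}\Psi(b)^ne^{-o(n)}K_n,$$
with $\ell$ independent of $\alpha$. Let $\alpha\downarrow0$. $\square$

### 2.3 Proof of Theorem 2.1

For $t>0$ we have $-x^2/(2t^2)\le rx+r^2t^2/2$. Take $x=S_b-r$ and let $t\downarrow\sigma(b)$. This gives
$$\Psi(b)\le e^{-r^2/2}\prod_i\cosh(rb_i)e^{-r^2b_i^2/2}.$$
The function $\cosh(x)e^{-x^2/2}$ decreases from $1$ on $[0,\infty)$, and $\Psi(0)=e^{-r^2/2}$. Parts (i) and (ii) now follow from Theorem 2.2 with $\mathcal E=\mathcal W$ and $\mathcal E=\{b:b_1\ge\eta\}$.

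By Lemma 2.4, $\beta_+(A)\le\sum_{j\le n-2}\binom{2^n}{j}\le n^{O(1)}2^{-n}K_n$. Together with (i), this gives (iii). $\square$

## 3 On random sign matrices

A *random sign matrix* has independent Rademacher entries. In this section, we prove the two estimates used above.

**Theorem 3.1.** *Let $b\in\mathcal W$, $\psi>\Psi(b)$ and $\ell\ge1$. There are $k$ and $\eta>0$ such that, for large $n$, an $(n-\ell)\times n$ random sign matrix $X$ satisfies*
$$P\big(Xa=r\mathbf 1\text{ for some }a\in O_{k,\eta}(b)\big)\le\psi^n .$$

**Theorem 3.2.** *Let $b\in\mathcal W$ have finite support and $\|b\|<1$. Let $\mathcal E$ be an open neighbourhood of $b$, and put $U=\{a\in\mathcal S^{n-1}:a^*\in\mathcal E\}$. There is an $\ell$ such that, for every fixed $\alpha\in(0,\frac14]$, the rows of an $(n-1)\times n$ random sign matrix form a $(U,\ell,(1+2\alpha)^n)$-good set with probability at least $\Psi(b)^ne^{-o(n)}$.*

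### 3.1 Some lemmas

We often use the following standard bound [16, Lemma 3.4]. For each $M$ there is a $C$ such that a random sign matrix with at most $n$ rows and columns has operator norm at most $C\sqrt n$ with probability at least $1-e^{-Mn}$.

Put $\mathcal L(x,t)=\sup_zP(|x\cdot\epsilon-z|\le t)$. Following Rudelson and Vershynin [14], call a nonzero $x\in\mathbb R^d$ *$\nu$-compressible* if it lies within $\nu\|x\|$ of a vector with at most $\nu d$ nonzero coordinates, and *$\nu$-incompressible* otherwise. We need this special case of [16, Corollary 4.3].

> **Tikhomirov's theorem.** Given $\nu\in(0,1)$, $\alpha\in(0,\frac14]$ and $C_0\ge1$, there is $L\ge2$ such that the following holds for every $M'\ge1$ and all large $d$. Let $Q$ and $k_1,\dots,k_d$ be integers with $1\le Q\le(\frac12+\frac\alpha2)^{-d}$ and $2\le k_i<d$. Let $\mathcal A$ be the set of $y\in\mathbb Z^d$ with $|y_i|\le k_iQ$ for all $i$ and $|y_i|>Q$ for $i\le\nu d$. If $|\mathcal A|\le(C_0Q)^d$, then at most $e^{-M'd}|\mathcal A|$ vectors $y\in\mathcal A$ satisfy $\mathcal L(y,\sqrt d)\ge L/Q$.

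The next lemma is an inhomogeneous version of the net argument in [16]; compare also [7].

**Lemma 3.3.** *Fix $\nu\in(0,1)$, $\alpha\in(0,\frac14]$ and $M\ge1$. Let $Z$ be an $m\times d$ random sign matrix with $m\in\{d-1,d\}$, and fix $t\in\mathbb R^m$. For $d\ge d_0(\nu,\alpha,M)$, with probability at least $1-e^{-Md}$, every $\nu$-incompressible $x$ with $Zx\in\mathbb Rt$ satisfies $\mathcal L(x,0)\le(\frac12+\alpha)^d$.*

**Proof.** Take $\|x\|=1$. By incompressibility, more than $\nu d$ coordinates of $x$ exceed $\nu/\sqrt d$ in modulus. For $Q=1,2,4,\dots$, obtain $y_Q\in\mathbb Z^d$ by rounding the coordinates of $(2Q\sqrt d/\nu)x$ toward zero. Then $y_{2Q}$ determines $y_Q$.

More than $\nu d$ coordinates of $y_Q$ exceed $Q$ in modulus, and the numbers $k_i=\lfloor|(y_Q)_i|/Q\rfloor+2$ have sum at most $4d/\nu$. By the arithmetic–geometric mean inequality, all possible $y_Q$ are covered by $e^{O_\nu(d)}$ coordinate permutations of sets $\mathcal A$ as above, with $C_0=12/\nu$. Let $Q_*$ be the largest power of two not exceeding $(\frac12+\frac\alpha2)^{-d}$. For $Q\le Q_*$, we obtain
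$$\#\{\text{possible }y_Q:\mathcal L(y_Q,\sqrt d)\ge L/Q\}\le(C_\nu Q)^de^{-M'd}.\tag{3.1}$$

Suppose that $\mathcal L(x,0)>(\frac12+\alpha)^d$. Rounding changes each sign sum by at most $d$. Hence, for large $d$,
$$\mathcal L(y_{Q_*},\sqrt d)\ge(\tfrac12+\alpha)^d/(2\sqrt d)\ge L/Q_* .$$
Since $\mathcal L(y_1,\sqrt d)<L$, there is $Q\le Q_*/2$ with
$$\mathcal L(y_Q,\sqrt d)<L/Q,\qquad\mathcal L(y_{2Q},\sqrt d)\ge L/(2Q).$$
For each $Q$, (3.1) leaves at most $(2C_\nu Q)^de^{-M'd}$ choices of such a $y_Q$.

Choose $C$ so that $\|Z\|\le C\sqrt d$ outside an event of probability $e^{-2Md}$. Under this bound, $Zx\in\mathbb Rt$ forces $Zy_Q$ to lie within $2Cd$ of one of $O_\nu(Q)$ fixed points $w\in\mathbb Rt$. For fixed $y_Q$ and $w$,
$$P(\|Zy_Q-w\|\le2Cd)\le e^{4C^2d}\prod_{j=1}^m\mathbb Ee^{-(y_Q\cdot\epsilon-w_j)^2/d}\le e^{4C^2d}(4L/Q)^m .$$
Sum over $y_Q$, $w$ and $Q$, using $m\ge d-1$ and $Q\le2^d$. The total is at most $C_1^de^{-M'd}$, with $C_1$ independent of $M'$. Take $M'$ large. $\square$

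The following use of spare columns goes back to [9].

**Lemma 3.4.** *Fix $\nu\in(0,1)$ and $M\ge1$. There is an $\ell$ such that, for large $n$, an $(n-1)\times n$ random sign matrix has the following property with probability at least $1-e^{-Mn}$. No $n-\ell$ linearly independent rows have a linear combination in $\{0,\pm1\}^n$ with a $\nu$-incompressible coefficient vector.*

**Proof.** Put $d=n-\ell$. Fix the $d$ rows, the value $t\in\{0,\pm1\}^n$ of the combination, and $d$ columns on which these rows are to be independent. The resulting square matrix determines the coefficient vector $x$. By Lemma 3.3, outside an event of probability $e^{-(M+3)d}$, an incompressible $x$ has $\mathcal L(x,0)\le(3/4)^d$. The other $\ell$ columns then satisfy their equations with probability at most $(3/4)^{\ell d}$. The union bound gives
$$n^{2\ell}3^n\big(e^{-(M+3)d}+(3/4)^{\ell d}\big),$$
which is at most $e^{-Mn}$ for large $n$ if $\ell\log\frac43\ge M+3$. $\square$

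For the rest of this subsection, $b=(b_1,\dots,b_k,0,\dots)$ and $\mathcal E$ are as in Theorem 3.2, and $\sigma=\sigma(b)>0$. The positive constants $c,C,C_i$ depend only on $b$ and $r$.

Split $\{k+1,\dots,n\}$ into three nearly equal blocks $B_1,B_2,B_3$. Put $\delta=\exp(-n^{3/4})$, and let $g$ be the $N(0,\delta^2)$ density. For $v=(v',u)\in\mathbb R^k\times\mathbb R^{n-k}$, write $\varphi_j(t)=\prod_{i\in B_j}\cos(tv_i)$ and $\varphi=\varphi_1\varphi_2\varphi_3$. Let $T$ be the set of $v$ satisfying:

- **(T1)** $|v_i-b_i|\le1/n$ for $i\le k$, $\ \big|\|u\|-(\sigma-n^{-1/4})\big|\le n^{-1/3}$, and $\|u\|_\infty\le n^{-2/5}$.
- **(T2)** $\sum_{i\in B_j}v_i^2\ge\sigma^2/4$ for each $j$, and at least $n/2$ coordinates of $u$ have modulus at least $\sigma/(2\sqrt n)$.
- **(T3)** $\int_{|t|\ge n^{1/10}}|\varphi_j(t)|e^{-\delta^2t^2/2}\,dt\le n^{-2}$ for each $j$.

For large $n$, the set $T$ lies in the unit ball, and $1-\|v\|\sim\sigma n^{-1/4}$ on $T$. Define
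$$q_v=\mathbb Eg(v\cdot\epsilon-r),\qquad\mu_v(s)=2^{-n}g(v\cdot s-r)/q_v\quad(s\in\{-1,1\}^n).$$
Thus $\mu_v$ is a probability measure. Averaging over the weights to control a characteristic function, as we do next, is in the spirit of Klartag and Sodin [11].

**Lemma 3.5.** *We have $\operatorname{vol}(T)\ge(2\pi e\sigma^2/n)^{n/2}e^{-o(n)}$. Uniformly in $v\in T$, for large $n$:*

*(i) $q_v=\Psi(b)/(\sigma\sqrt{2\pi})+o(1)$;*

*(ii) under $\mu_v$, the coordinates outside any one block have density at most $C$ with respect to the uniform law;*

*(iii) $\mathbb E_{\mu_v}(w\cdot s)^2\ge c$ for every unit vector $w$ orthogonal to $(0,u)$.*

**Proof.** Give $u$ independent centred normal coordinates of variance $\lambda^2=(\sigma-n^{-1/4})^2/(n-k)$. By Cauchy–Schwarz,
$$\mathbb E|\varphi_j(t)|\le\Big(\frac{1+e^{-2\lambda^2t^2}}2\Big)^{|B_j|/2}\le e^{-c\min(t^2,n)}.$$
So (T3) holds with probability tending to one, by Markov's inequality. The other conditions on $u$ also hold with probability tending to one, by standard Gaussian estimates. Under (T1), the density of $u$ is $(2\pi e\sigma^2/n)^{-n/2}e^{o(n)}$. This proves the volume bound.

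Fix $v\in T$ and split $\epsilon=(\epsilon',\epsilon'')$ in the same way as $v$. For $|t|\le n^{1/10}$ we have $0<\varphi_j(t)\le e^{-\sigma^2t^2/8}$. Also $\varphi(t)\to e^{-\sigma^2t^2/2}$ for each $t$, uniformly on $T$. Let $f$ be the $N(0,\sigma^2)$ density. Fourier inversion and (T3) give, uniformly in $x$,
$$\mathbb Eg(u\cdot\epsilon''-x)=f(x)+o(1),\qquad\mathbb Eg\Big(\sum_{i\in B_j}v_i\epsilon_i-x\Big)\le C.$$
These imply (i) and (ii).

For (iii), write $w=(w',w'')$, condition on $\epsilon'$, and put $z=w'\cdot\epsilon'$. For $|t|\le n^{1/10}$,
$$\mathbb E\big[(z+w''\cdot\epsilon'')^2e^{\mathrm it\,u\cdot\epsilon''}\big]=\varphi(t)\Big[\Big(z+\mathrm i\sum_jw''_j\tan(tu_j)\Big)^2+\sum_j(w''_j)^2\big(1+\tan^2(tu_j)\big)\Big].$$
Since $w''\cdot u=0$, the first sum is $O(|t|^3\|u\|_\infty^2)=o(1)$. So the bracket on the right is $z^2+\|w''\|^2+o(1)$.

For larger $|t|$, expand the square on the left. Each monomial omits a block, so the expectation has modulus at most $\|w\|_1^2\sum_j|\varphi_j(t)|\le n\sum_j|\varphi_j(t)|$. Fourier inversion and (T3) now give
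$$\mathbb E\big[(w\cdot\epsilon)^2g(v\cdot\epsilon-r)\big]=\mathbb E\big[((w'\cdot\epsilon')^2+\|w''\|^2)\,f(r-v'\cdot\epsilon')\big]+o(1).$$
The values $f(r-v'\cdot\epsilon')$ are bounded below, and (iii) follows. $\square$

Let $P_v$ be the law of an $(n-1)\times n$ matrix $X$ whose rows $X_i$ are independent with law $\mu_v$.

**Lemma 3.6.** *There are constants $\nu,c_0\in(0,1)$ such that, for large $n$ and all $v\in T$, the following hold together with $P_v$-probability at least $\exp(-Cn^{2/3})$.*

*(a) $\det XX^{\mathsf T}\ge n!\exp(-n^{3/4})$.*

*(b) The line $\{x:Xx=r\mathbf 1\}$ meets the open unit ball and contains a $\nu$-incompressible unit vector $a$ with $a^*\in\mathcal E$.*

*(c) For every $\nu$-compressible $x\in\mathbb R^{n-1}$, the vector $X^{\mathsf T}x$ has at least $c_0n$ nonzero coordinates. If it is a sign vector, then it differs from $X_i$ or from $-X_i$ in fewer than $c_0n$ places, for some $i$ with $x_i\ne0$.*

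**Proof. Step 1: the determinant.** Let $\Pi$ be an orthogonal projection of rank $d$. Split $\|\Pi s\|^2-d=2\sum_{i<j}\Pi_{ij}s_is_j$ into three sums, each omitting one block. Each has second moment at most $2d$ under the uniform law. By Lemma 3.5(ii),
$$\mathbb E_{\mu_v}(\|\Pi s\|^2-d)^2\le Cd.\tag{3.2}$$

Expose the rows in order. While they remain independent, the squared distance from the next row to the span of the earlier ones has the form $\|\Pi s\|^2$, with $d=n,n-1,\dots,2$. Let $d_1$ be a large constant.

- For $d\ge d_1$, (3.2) shows that the squared distance is at least $d-d^{2/3}$ with conditional probability at least $1-Cd^{-1/3}\ge\frac12$.
- For $2\le d<d_1$, the range of $\Pi$ contains a unit vector $w\perp(0,u)$. Since $(w\cdot s)^2\le n$, Lemma 3.5(iii) shows that the squared distance is at least $c/2$ with conditional probability at least $c/(2n)$.

Multiplying, we get
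$$P_v\big(\det XX^{\mathsf T}\ge n!\,e^{-C_1n^{2/3}}\big)\ge e^{-C_1n^{2/3}}.\tag{3.3}$$
The event in (3.3) implies (a).

**Step 2: an exact solution.** By (3.2), each principal minor of $XX^{\mathsf T}$ of order $n-2$ has expectation at most $\prod_{d=3}^n(d+C\sqrt d)\le n!\,e^{C'\sqrt n}$. By Markov's inequality, outside an event of probability $e^{-2C_1n^{2/3}}$, the event in (3.3) implies
$$\operatorname{tr}(XX^{\mathsf T})^{-1}\le e^{4C_1n^{2/3}}.$$
Moreover, $\|Xv-r\mathbf 1\|_\infty\le n\delta$ outside an event of probability $n\,g(n\delta)/q_v\le e^{-n}$. When both bounds hold, the vector
$$\tilde v=v-X^{\mathsf T}(XX^{\mathsf T})^{-1}(Xv-r\mathbf 1)$$
satisfies $X\tilde v=r\mathbf 1$ and $\|\tilde v-v\|=o(1/n)$. So $\tilde v$ lies in the open ball.

The line meets the sphere at a point $a$ with $\|a-\tilde v\|\le(1-\|\tilde v\|^2)^{1/2}=o(1)$. By (T1), $a^*\in\mathcal E$. By (T2), deleting $n/4$ coordinates from $v$ leaves norm at least $\sigma/4$. Hence $a$ is $\nu$-incompressible whenever $\nu<\sigma/8$, which gives (b).

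**Step 3: compressible combinations.** It remains to prove that (c) fails with probability at most $e^{-cn}$. By Lemma 3.5(ii), the submatrix outside any one block has density at most $C^n$. Hence $\|X\|\le C_2\sqrt n$ outside an event of $P_v$-probability $e^{-n}$.

A polynomial $\xi$ of degree at most two in independent signs satisfies $\mathbb E\xi^4\le81(\mathbb E\xi^2)^2$ [12, Theorem 9.21]. By the Paley–Zygmund inequality,
$$P\big(|\xi|\ge\tfrac12(\mathbb E\xi^2)^{1/2}\big)\ge c_1:=1/144 .$$
Put $c_0=c_1/16$, and choose $\kappa\in(0,1)$ with $2C_2^2\kappa<c_0$.

Consider the pairs $(x,\theta)$ in which $x$ is a $\nu$-compressible unit vector, $0\le\theta\le C_2$, and either $\theta=0$ or $\|x\|_\infty^2\le1-\kappa$. We claim that, for small $\nu$, with probability at least $1-e^{-cn}$ every such pair satisfies
$$\#\{j:|(X^{\mathsf T}x)_j|\ne\theta\}\ge c_0n.\tag{3.4}$$

Approximate $(x,\theta)$ by a pair $(x',\theta')$ from a net of size $\exp(O(\nu\log(1/\nu))n)$. Here $x'$ is a unit vector with at most $\nu n$ nonzero coordinates, $\|x-x'\|\le3\nu$, and $\max(0,\theta-\nu)\le\theta'\le\theta$. For small $\nu$, the polynomial $\xi=(x'\cdot\epsilon)^2-\theta'^2$ has
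$$\mathbb E\xi^2=(1-\theta'^2)^2+2\Big(1-\sum_ix_i'^4\Big)\ge\kappa .$$
Hence $\big||x'\cdot\epsilon|-\theta'\big|\ge\rho$ with probability at least $c_1$, where $\rho>0$ depends only on $\kappa$ and $C_2$.

Under the uniform law, Chernoff's bound shows that at least $2c_0n$ columns indexed by $B_1$ satisfy this inequality, outside an event of probability $e^{-c_2n}$, with $c_2$ absolute. This event involves only the columns in $B_1$ and at most $\nu n$ rows. Passing to $P_v$ therefore costs a factor at most $C^{\nu n}$. For small $\nu$, we can take the union over the net.

Finally, $\|X^{\mathsf T}(x-x')\|\le3C_2\nu\sqrt n$. For small $\nu$, at most $c_0n$ coordinates of this vector have modulus at least $\rho/2$, and also $\nu<\rho/2$. This proves (3.4).

The case $\theta=0$ is the first assertion of (c). For the second, normalize $x$ so that $\|x\|=1$ and $X^{\mathsf T}x=\theta s$, with $s$ a sign vector and $0<\theta\le C_2$. By (3.4), $x_i^2>1-\kappa$ for some $i$. Thus $\|x\mp e_i\|^2<2\kappa$ for one choice of sign, and
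$$\|\theta s\mp X_i\|^2\le2C_2^2\kappa n<c_0n .$$
Each coordinate at which $s$ and $\pm X_i$ differ contributes at least one to the left side. $\square$

### 3.2 Proof of Theorem 3.1

Write $\sigma=\sigma(b)$, and let $\gamma>0$ be small. Take $k\ge1/\gamma$ large enough that $\sum_{i>k}b_i^2\le\gamma^2$ and $b_k\le\gamma/2$, and that the choice of a small $\eta$ gives the following. Every $a\in O_{k,\eta}(b)$ can be written as
$$a=z+u,\qquad\|u\|_\infty\le\gamma,\qquad\big|\|u\|-\sigma\big|\le\gamma,$$
where $z$ is one of the at most $(2n)^k$ signed rearrangements of $(b_1,\dots,b_k,0,\dots,0)$. It suffices to bound the probability for each fixed $z$ by $\psi_1^n$, for some $\psi_1<\psi$.

**Case 1: $\sigma=0$.** Choose $C$ with $P(\|X\|>C\sqrt n)\le(\psi/2)^n$, and choose $\delta>0$ with $\Psi(b;\delta)<\psi$. If $\|X\|\le C\sqrt n$ and $Xa=r\mathbf 1$, then $\|Xz-r\mathbf 1\|\le C\gamma\sqrt n$. By Markov's inequality, the latter event has probability at most
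$$e^{C^2\gamma^2n/(2\delta^2)}\big(\Psi(b;\delta)+\gamma/\delta\big)^{n-\ell}.$$
Taking $\gamma$ small settles this case.

**Case 2: $\sigma>0$.** Fix a small $\tau<\sigma/8$, put $\delta=\tau^2$, and take $\gamma\le\tau$. Define
$$D=\{y:|\|y\|-\sigma|\le3\tau,\ \|y\|_\infty\le2\gamma\},\qquad Y=\int_D\exp\Big(-\frac{\|X(z+y)-r\mathbf 1\|^2}{2\delta^2}\Big)dy,$$
and let $\Delta=\det(X^{\mathsf T}X/n+\tau^2I)$. We show that a solution forces $Y$ to be large, and then bound $\mathbb EY$.

Suppose that $X(z+u)=r\mathbf 1$. The set $D$ contains $u+w$ whenever $\|w\|\le2\tau$ and $\|w\|_\infty\le\gamma$. The Gaussian law with density proportional to
$$\exp\Big(-\frac{\|Xw\|^2}{2\delta^2}-\frac{n\|w\|^2}{2\tau^2}\Big)$$
has covariance at most $\tau^2I/n$. For large $n$, it gives this set of $w$ probability at least $\frac12$. Hence
$$Y\ge\tfrac12(2\pi\delta^2/n)^{n/2}\Delta^{-1/2}.\tag{3.5}$$

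By Cauchy–Binet, a principal minor of $X^{\mathsf T}X$ of order $n-j$ has expectation at most $n!/j!$. Therefore
$$\mathbb E\Delta\le\frac{n!}{n^n}\sum_{j\ge0}\frac{(\tau n)^{2j}}{j!^2}\le\frac{n!}{n^n}e^{2\tau n},$$
and so $\mathbb E\log\Delta\le-n+2\tau n+O(\log n)$.

We now argue as Guionnet and Zeitouni do in [3]. The function $\log(x^2+\tau^2)$ is even and has integrable second derivative, so it is a difference of two even convex Lipschitz functions. Summing over the singular values of $X/\sqrt n$ expresses $\log\Delta$, up to a constant, as a difference of two convex $O_\tau(1)$-Lipschitz functions of the entries of $X$. By Talagrand's inequality [15], such a function deviates from its mean by $t$ with probability at most $Ce^{-c_\tau t^2}$. Thus
$$\Delta\le e^{-n+4\tau n}\quad\text{outside an event of probability }e^{-c_\tau'n^2}.\tag{3.6}$$

Let $G$ be a standard normal variable independent of $(\epsilon_i)$. As $\gamma\to0$, the Lévy distance between the laws of $(z+y)\cdot\epsilon$ and $S_b+\|y\|G$ tends to zero, uniformly in $n$, $z$ and $y\in D$. To see this, keep only the $k_0$ largest coordinates of $z$, delete those coordinates from $y$, and apply the Berry–Esseen theorem to the rest of $y$. Then let $\gamma\to0$ and $k_0\to\infty$, in that order.

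With $t=(\delta^2+\|y\|^2)^{1/2}\in[\sigma-3\tau,\sigma+4\tau]$, we have
$$\mathbb E\exp\Big(-\frac{(S_b+\|y\|G-r)^2}{2\delta^2}\Big)=\frac\delta t\,\Psi(b;t).$$
Also $\operatorname{vol}(D)\le(2\pi e/n)^{n/2}(\sigma+3\tau)^n$. Since $\Psi(b;t)$ increases with $t$, for small $\gamma$ we get
$$\mathbb EY\le(2\pi e/n)^{n/2}(\sigma+3\tau)^n\Big(\frac{\delta\,\Psi(b;\sigma+4\tau)}{\sigma-4\tau}\Big)^{n-\ell}.$$
By (3.5), (3.6) and Markov's inequality, the probability of a solution is at most
$$O(1)\Big(e^{2\tau}\,\frac{\sigma+3\tau}{\sigma-4\tau}\,\Psi(b;\sigma+4\tau)\Big)^n+e^{-c_\tau'n^2}.$$
The expression in parentheses tends to $\Psi(b)<\psi$ as $\tau\to0$. $\square$

### 3.3 Proof of Theorem 3.2

Let $\mathcal X$ be the set of sign matrices satisfying (a), (b) and (c) of Lemma 3.6. This set does not depend on $v$. Let $g$ be the density used in that lemma. If $X$ has rank $n-1$, integrating separately over its row space and its kernel gives
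$$\int_{\|v\|\le1}\prod_{i=1}^{n-1}g(X_i\cdot v-r)\,dv\le2(\det XX^{\mathsf T})^{-1/2}.$$
Take the expectation over $X\in\mathcal X$ under the uniform law, and restrict the integral to $T$. By (a),
$$\int_Tq_v^{\,n-1}P_v(\mathcal X)\,dv\le2\big(n!\,e^{-n^{3/4}}\big)^{-1/2}P(\mathcal X).$$
Lemmas 3.5 and 3.6 now yield
$$P(\mathcal X)\ge e^{-o(n)}\Big(\frac ne\Big)^{n/2}\Big(\frac{2\pi e\sigma^2}n\Big)^{n/2}\Big(\frac{\Psi(b)}{\sigma\sqrt{2\pi}}\Big)^n=\Psi(b)^ne^{-o(n)}.\tag{3.7}$$

Choose $M\ge1$ with $e^{-M}<\Psi(b)$, and take $\ell$ from Lemma 3.4. Remove from $\mathcal X$ the exceptional event of Lemma 3.4, and that of Lemma 3.3 for $Z=X$ and $t=\mathbf 1$. The bound (3.7) survives. We check that the rows of each remaining matrix form a good set.

The rows are independent by (a). The point $a$ in (b) belongs to $U$. By Lemma 3.3, it lies on at most $2^n\mathcal L(a,0)\le(1+2\alpha)^n$ of the hyperplanes $H_s$.

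Suppose that a sign vector $s$ lies in the span of $n-\ell$ rows. By Lemma 3.4, its coefficient vector is $\nu$-compressible, and it stays so when padded with zeros. By (c), for one of these rows $X_i$ and one choice of sign, the vector
$$t=\tfrac12(s\mp X_i)\in\{0,\pm1\}^n$$
has fewer than $c_0n$ nonzero coordinates. It lies in the span of the same rows. If $t\ne0$, Lemma 3.4 shows that its coefficient vector is also $\nu$-compressible, which contradicts the first assertion of (c). Hence $s=\pm X_i$, as required. $\square$

## References

[1] J.-M. Azaïs and M. Wschebor. *Level Sets and Extrema of Random Processes and Fields*. Wiley, 2009.

[2] R. B. Boppana and R. Holzman. Tomaszewski's problem on randomly signed sums: breaking the 3/8 barrier. arXiv:1704.00350, 2017.

[3] A. Guionnet and O. Zeitouni. Concentration of the spectral measure for large matrices. *Electron. Commun. Probab.*, 5: 119–136, 2000.

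[4] R. K. Guy. Any answers anent these analytical enigmas? *Amer. Math. Monthly*, 93: 279–281, 1986.

[5] R. Holzman and D. J. Kleitman. On the product of sign vectors and unit vectors. *Combinatorica*, 12: 303–316, 1992.

[6] Z.-C. Hu, G. Lan and W. Sun. Some explorations on two conjectures about Rademacher sequences. arXiv:1910.11312, 2019.

[7] V. Jain, A. Sah and M. Sawhney. Rank deficiency of random matrices. arXiv:2103.02467, 2021.

[8] S. G. G. Johnston, Z. Kabluchko and J. Prochno. Projections of the uniform distribution on the cube: a large deviation perspective. arXiv:2103.16430, 2021.

[9] J. Kahn, J. Komlós and E. Szemerédi. On the probability that a random ±1-matrix is singular. *J. Amer. Math. Soc.*, 8: 223–240, 1995.

[10] N. Keller and O. Klein. Proof of Tomaszewski's conjecture on randomly signed sums. *Adv. Math.*, 407: 108558, 2022.

[11] B. Klartag and S. Sodin. Variations on the Berry–Esseen theorem. *Theory Probab. Appl.*, 56: 403–419, 2012.

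[12] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[13] A. M. Odlyzko. On subspaces spanned by random selections of ±1 vectors. *J. Combin. Theory Ser. A*, 47: 124–133, 1988.

[14] M. Rudelson and R. Vershynin. The Littlewood–Offord problem and invertibility of random matrices. *Adv. Math.*, 218: 600–633, 2008.

[15] M. Talagrand. A new look at independence. *Ann. Probab.*, 24: 1–34, 1996.

[16] K. Tikhomirov. Singularity of random Bernoulli matrices. *Ann. of Math.*, 191: 593–634, 2020. arXiv:1812.09016.

[17] X. Xie. Boolean threshold functions, neuron capacity, and memory retrieval. arXiv:2609.29756, 2026.

[18] T. Zaslavsky. Facing up to arrangements: face-count formulas for partitions of space by hyperplanes. *Mem. Amer. Math. Soc.*, No. 154, 1975.

[19] Yu. A. Zuev. Asymptotics of the logarithm of the number of threshold functions of the algebra of logic. *Soviet Math. Dokl.*, 39: 512–513, 1989.
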